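# Blotto Ride-hailing Markets with Whole Vehicles: A Sharp Threshold for Pure Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Blotto model of an electric ride-hailing market, companies divide their fleets among regions, lose part of the demand to abandonments, and pay regional charging costs. If fleets are infinitely divisible, a pure Nash equilibrium always exists. We determine how far this guarantee extends to whole vehicles, for companies that differ only in fleet size. Let $D$ be the difference between the two largest fleets and $\varepsilon$ the smallest abandonment parameter. If $D\le\varepsilon+1$, we prove that a pure equilibrium exists for any number of companies and regions, and we compute one in time polynomial in the number of vehicles and the size of the data. The bound is best possible: for every $\varepsilon>0$, every integer $D>\varepsilon+1$ and every number $N\ge2$ of companies, we construct a market with no pure equilibrium. For each such fixed pair $(\varepsilon,D)$ with $\varepsilon$ rational, deciding existence is strongly NP-complete when the numbers of companies and regions are part of the input. Finally, we find charging prices at which the two-region example of the original study has no pure equilibrium in whole vehicles.

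## I. Introduction

A ride-hailing operator with an electric fleet must weigh the demand in each region against the local cost of charging and the presence of its rivals. Maljkovic, Nilsson and Geroliminis [1] model this choice as a Blotto game in which revenue is shared in proportion to vehicle counts and a parameter $\varepsilon_j$ accounts for the customers of region $j$ who abandon their requests. For two companies, they prove that there is a unique Nash equilibrium (NE), and they compute it when it is interior or when there are two regions. The analysis was extended to many companies in [2] and, without charging costs, in [3]. All of these equilibria are fractional. The first one tabulated in [1], for instance, sends 222.6 vehicles to a region. We ask when an equilibrium survives the requirement that vehicles be whole.

With whole vehicles, the market is an integer-splittable congestion game in the sense of Rosenthal [4]. For such games in general, the existence of a pure NE is NP-complete to decide [5]. When each unit occupies a single resource, as it does here, Tran-Thanh et al. [6] proved existence for convex costs. Harks, Klimm and Peis [7] extended this to *regular* costs, for which additional rival load never lowers a marginal cost. The cost per vehicle in [1] is concave, and regularity over the feasible holdings requires the largest fleet to have at most $1+\min_j\varepsilon_j$ vehicles.

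It is also known that indivisibility can destroy pure equilibria under proportional sharing. Brânzei et al. [8] give existence results and counterexamples for Chinese auctions with discrete budgets, a close relative of the present model without charging costs. Recent work on discrete contests treats mixed equilibria of single-prize Tullock contests [9] and of winner-take-all Blotto games [10].

We show that the decisive quantity is the *lead* of the largest fleet over the second largest. A lead of at most $1+\min_j\varepsilon_j$ guarantees a pure NE, however large the fleets are (Theorem 1). For every larger lead the guarantee fails, with two companies (Theorem 2) and with any greater number (Theorem 3). As soon as the threshold is crossed, existence also becomes strongly NP-complete to decide for an unbounded number of companies (Theorem 4). This holds even though all companies have the same profit function and all regions have the same abandonment parameter. Hence, unless P = NP, the efficiently checkable equilibrium conditions of the divisible model have no counterpart that decides existence in this range.

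Section II states the model. Section III contains the existence theorem and the matching constructions. Section IV returns to the numerical example of [1], and Section V concludes.

*Notation:* Superscripts index companies and subscripts index regions. We write $\mathbb Z_{\ge0}$ for the non-negative integers and $\lfloor\cdot\rfloor,\lceil\cdot\rceil$ for rounding down and up. Equilibrium always means exact equilibrium in pure strategies.

## II. Problem statement

There are $N\ge2$ companies with integer fleet sizes $X_1\ge X_2\ge\dots\ge X_N\ge1$ and a set $\mathcal J$ of $m$ regions. The *lead* is $D:=X_1-X_2$. Company $i$ chooses $x^i\in\mathbb Z_{\ge0}^{\mathcal J}$ with $\sum_jx^i_j=X_i$. The load of region $j$ is $L_j:=\sum_ix^i_j$, and company $i$ faces $y^i_j:=L_j-x^i_j$ rival vehicles there.

**Profit model:** Region $j$ has a profit potential $\beta_j>0$, an abandonment parameter $\varepsilon_j>0$ and a charging cost $c_j$ per vehicle. Company $i$ earns

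$$
u_i(x):=\sum_{j\in\mathcal J}x^i_j\Bigl(\frac{\beta_j}{L_j+\varepsilon_j}-c_j\Bigr). \tag{1}
$$

For two companies and real allocations this is the game of [1], where $\beta_j$ and $c_j$ are written $\beta^m_j$ and $\beta^c_j$.

**Value of one vehicle:** Against $y\ge0$ rival vehicles, the $k$-th vehicle of a company in region $j$ adds

$$
M_j(k,y)=\frac{\beta_j}{\varphi(k,y+\varepsilon_j)}-c_j
$$

to its profit, where

$$
\varphi(k,z):=\frac{(z+k)(z+k-1)}{z}=z+2k-1+\frac{k(k-1)}z=4k-2+\frac{(z-k)(z-k+1)}{z}. \tag{2}
$$

A direct calculation gives

$$
\varphi(k,z+1)-\varphi(k,z)=\frac{(z+k)(z-k+1)}{z(z+1)}. \tag{3}
$$

From (2) and (3) we obtain three facts.

- **(M1)** $M_j(k,y)$ is strictly decreasing in $k$, and $M_j(k+1,y)<M_j(k,y+1)$.
- **(M2)** $M_j(k,y+1)-M_j(k,y)$ has the sign of $k-y-\varepsilon_j-1$.
- **(M3)** $M_j(k,y)\ge M_j(k',y')$ whenever $k\le k'$ and $k-1\le y\le y'$.

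For (M3), first increase $y$ using (M2), and then increase $k$. Fact (M2) is the source of the difficulty: a company that dominates a region values its marginal vehicle *more* when a rival arrives.

**Definition 1 (Nash equilibrium).** A joint allocation is an NE if no company can increase its profit by reallocating its own vehicles. It is *strict* if every move of one vehicle to another region lowers the profit of its owner.

We call $M_j(x^i_j+1,y^i_j)$ the *next value* of company $i$ in region $j$. If $x^i_j\ge1$, we call $M_j(x^i_j,y^i_j)$ its *last value* there.

**Lemma 1.** *A joint allocation is an NE if and only if each company $i$ has a multiplier $\mu_i\in\mathbb R$ that is at least each of its next values and at most each of its last values. Equivalently, no company gains by moving one vehicle.*

*Proof.* If no single move is profitable, the largest next value is a multiplier. If a multiplier exists, then any reallocation removes vehicles worth at least $\mu_i$ each and adds equally many worth at most $\mu_i$ each. ∎

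The proof uses only that $M_j(k,y)$ is non-increasing in $k$.

## III. Existence of Nash equilibria

We begin with the positive result. The algorithm is an ascending auction with a tolerance, a technique due to Kelso and Crawford [11] and Bertsekas [12]. Its purpose here is to produce allocations that are ordered across companies up to one vehicle. This is a discrete form of an ordering known for divisible flows [13], [3].

**Theorem 1.** *If $D\le1+\min_j\varepsilon_j$, the market has an NE. For rational data, an NE can be computed in time polynomial in $S:=\sum_iX_i$ and the encoding length of the data.*

*Proof.* **Step 1: monotone scores.** For integers $1\le k\le S+1$ and $0\le L\le S+1$, let

$$
V_j(k,L):=\max\{M_j(k,L'-k):\ \max(k,L)\le L'\le S+1\}.
$$

This is non-increasing in $L$. It is strictly decreasing in $k$ by the second part of (M1). For $k\le L$, the definition and (M2) give

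$$
V_j(k,L)\ge M_j(k,L-k),\quad\text{with equality if }k\le(L-k)+\varepsilon_j+1. \tag{4}
$$

Sort the distinct values of all $V_j(k,L)$ in increasing order, and let $\rho_j(k,L)\in\{1,\dots,Q\}$ be the rank of $V_j(k,L)$. Here $Q\le m(S+1)(S+2)$. Extend $\rho_j(k,\cdot)$ to $[0,S+1]$ by linear interpolation. Then $\rho_j(k,\ell)$ is non-increasing and $Q$-Lipschitz in $\ell$, and

$$
\rho_j(k+1,\ell)\le\rho_j(k,\ell)-1. \tag{5}
$$

**Step 2: the auction.** Put $\delta:=1/(3Q)$. The algorithm maintains an allocation $x$ and a level $\ell_j$ for each region. The best offer available to company $i$ is

$$
o_i:=\max_j\rho_j(x^i_j+1,\ell_j).
$$

Initially all levels are zero, and each company places its vehicles one at a time in a region attaining its current best offer. Then, as long as some region $j$ has $\ell_j<L_j$, we pick such a region and perform one of two operations.

- *Move.* If some company $i$ has $x^i_j\ge1$ and $\rho_j(x^i_j,\ell_j)<o_i$, it moves one vehicle from $j$ to a region attaining $o_i$. By (5), that region is not $j$.
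- *Raise.* Otherwise, $\ell_j$ increases by $\delta$.

We claim that throughout the loop

$$
\rho_j(x^i_j,\ell_j)\ge o_i-\tfrac13\ \text{ whenever }x^i_j\ge1,\qquad\qquad\lfloor\ell_j\rfloor\le L_j. \tag{6}
$$

Both conditions hold initially. Neither operation increases any $o_i$. In a move, the relocated vehicle receives the old score $o_i$, and the mover's last remaining vehicle in $j$ has a higher score than the one that left. Just before a raise, every last vehicle in $j$ has score at least its owner's $o_i$, and the raise lowers scores by at most $\delta Q=1/3$. This preserves the first condition.

For the second, a vehicle leaves $j$ only when $L_j\ge\lfloor\ell_j\rfloor+1$. A raise ends with $\ell_j\le L_j$, since both numbers are multiples of $\delta$.

No level exceeds $S$, so there are at most $3QSm$ raises. The total score $\sum_{i,j}\sum_{k\le x^i_j}\rho_j(k,\ell_j)$ lies in $[0,SQ]$. Each move increases it by at least $\delta$, and each raise decreases it by at most $S/3$. The number of moves is therefore polynomial as well. At termination, $L_j\le\ell_j<L_j+1$ for every $j$.

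**Step 3: the final allocation is ordered.** Suppose that $x^i_j\ge x^{i'}_j+2$ in one region and $x^{i'}_l\ge x^i_l+1$ in another. By (5) and (6),

$$
o_i-\tfrac13\le\rho_j(x^i_j,\ell_j)\le\rho_j(x^{i'}_j+1,\ell_j)-1\le o_{i'}-1,
$$

$$
o_{i'}-\tfrac13\le\rho_l(x^{i'}_l,\ell_l)\le\rho_l(x^i_l+1,\ell_l)\le o_i.
$$

Adding the two lines gives a contradiction. Hence $x^i_j-x^{i'}_j\le\max\{1,X_i-X_{i'}\}$ for all $i,i',j$. Taking $i'=2$ when $i=1$, and $i'=1$ otherwise, we obtain

$$
x^i_j\le y^i_j+\max\{1,D\}\le y^i_j+\varepsilon_j+1. \tag{7}
$$

**Step 4: it is an NE.** Let $x^i_j\ge1$ and $l\in\mathcal J$. Then

$$
\rho_l(x^i_l+1,L_l+1)\le\rho_l(x^i_l+1,\ell_l)\le o_i\le\rho_j(x^i_j,\ell_j)+\tfrac13\le\rho_j(x^i_j,L_j)+\tfrac13 .
$$

Ranks are integers, so $V_l(x^i_l+1,L_l+1)\le V_j(x^i_j,L_j)$. By (4), the left side is at least the next value in $l$. By (4) and (7), the right side equals the last value in $j$. Lemma 1 completes the proof. ∎

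### A. Two-region case

We now show that the bound in Theorem 1 cannot be raised. Let $N=m=2$, and describe an allocation by $(s,t):=(x^1_1,x^2_1)$. Define

$$
A(s,t):=M_1(s,t)-M_2(X_1-s+1,X_2-t),\qquad B(t,s):=M_1(t,s)-M_2(X_2-t+1,X_1-s).
$$

Thus $A(s,t)$ is what company 1 gains by placing its $s$-th vehicle in region 1 rather than in region 2. The quantity $B(t,s)$ has the same meaning for company 2. The next lemma shows that a cycle of four improving moves can exclude equilibria everywhere.

**Lemma 2.** *Let $1\le p\le X_1$ and $1\le q\le X_2$ be integers with*

$$
A(p,q)>0>A(p,q-1),\qquad B(q,p-1)>0>B(q,p). \tag{8}
$$

*Suppose that each of the eight values $M_j(k,y)$ occurring in (8) satisfies, with $z=y+\varepsilon_j$,*

$$
(z-k)(z-k+1)\le4\varepsilon_jz. \tag{9}
$$

*Then the market has no NE.*

*Proof.* We first show that (9) implies, for all integers $a\ge|b|$ and whenever the terms are defined,

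$$
M_j(k+a,y+b)\le M_j(k,y)\le M_j(k-a,y-b). \tag{10}
$$

By (M1), it suffices to treat $a=|b|$, and the case $b\le0$ follows from (M1) as well. For the remaining case, (2) gives, for any integer $e\ge-y$,

$$
\varphi(k+e,z+e)-\varphi(k,z)=e\Bigl(4-\frac{(z-k)(z-k+1)}{z(z+e)}\Bigr).
$$

The bracket is non-negative by (9), because $z+e\ge\varepsilon_j$. Taking $e=\pm b$ proves (10).

Given $(s,t)$, put $\sigma:=s-p+1$ and $\tau:=t-q+1$. Applying (10) in both regions gives the following implications.

1. If $\sigma-1\ge|\tau|$, then $A(s,t)\le A(p,q-1)<0$.
2. If $-\sigma\ge|\tau-1|$, then $A(s+1,t)\ge A(p,q)>0$.
3. If $\tau-1\ge|\sigma-1|$, then $B(t,s)\le B(q,p)<0$.
4. If $-\tau\ge|\sigma|$, then $B(t+1,s)\ge B(q,p-1)>0$.

In each case a company gains by moving one vehicle. It remains to see that the cases cover $\mathbb Z^2$. The quadrant $\sigma,\tau\ge1$ is covered by 1 and 3, and the quadrant $\sigma\le0<\tau$ by 2 and 3. The quadrant $\sigma,\tau\le0$ is covered by 2 and 4, and the quadrant $\tau\le0<\sigma$ by 1 and 4. ∎

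**Theorem 2.** *Let $\varepsilon>0$ and let $D>\varepsilon+1$ be an integer. For every sufficiently large integer $R$, there are two regions with $\varepsilon_1=\varepsilon_2=\varepsilon$ and positive charging costs such that*

*(a) the two-company market with fleets $(R+D,R)$ has no NE;*

*(b) the two-company market with fleets $(R+D,R+1)$ has an NE.*

*If $\varepsilon$ is rational, all parameters are rational.*

*Proof.* We first design one region from a fixed integer $d\ge1$ and a large integer $q$. Put $p:=q+d$, and choose $\beta$ and $c$ to solve the linear equations

$$
M(p,q)+M(p,q-1)=0,\qquad M(q,p)+M(q,p-1)=2. \tag{11}
$$

For integers $s,t\in[-1,d+1]$, the last expression in (2) gives, as $q\to\infty$,

$$
\frac1{\varphi(q+s,q+t+\varepsilon)}=\frac1{4q-2}-\frac{s}{4q^2}+O(q^{-3}).
$$

Hence, for large $q$, the system (11) has a solution with $\beta=(4q^2/d)(1+O(1/q))>0$ and $c>0$. Moreover,

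$$
M(q+s,q+t)=1-\frac sd+O(1/q). \tag{12}
$$

Put $\gamma:=M(p,q)$ and $\eta:=M(q,p-1)-1$. By (11) and (M2), we have $\eta>0$, and we have $\gamma>0$ if $d>\varepsilon$. By (12), $\gamma\to0$ as $q\to\infty$. Condition (9) holds for the four values in (11) once $q$ is large.

Build region 1 with $d_1=D-1>\varepsilon$ and region 2 with $d_2=1$. Fix $q_1$ so large that (9) holds and the errors in (12) are below $1/(2D)$. Then $\gamma_1>0$. Put $q_2:=R+1-q_1$. For all large $R$, the same two properties hold in region 2, and $|\gamma_2|<\gamma_1$.

(a) The fleets are $X_1=p_1+p_2-1$ and $X_2=q_1+q_2-1$. By (11),

$$
A(p_1,q_1)=-A(p_1,q_1-1)=\gamma_1+\gamma_2>0,
$$

$$
B(q_1,p_1-1)=-B(q_1,p_1)=\eta_1+\eta_2>0.
$$

Lemma 2 applies.

(b) Take $x^1=(p_1,p_2-1)$ and $x^2=(q_1,q_2)$. By (12), the last values of company 2 exceed $1-1/(2D)$, and its next values are below this number. Company 1 has last value $\gamma_1<1/(2D)$ in region 1 and last value above $1-1/(2D)$ in region 2. Its next value is negative in region 1 and equals $\gamma_2<\gamma_1$ in region 2. So $\mu_1=\gamma_1$ and $\mu_2=1-1/(2D)$ are multipliers. ∎

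### B. General case

The market of Theorem 2 acts as a switch: it has an equilibrium once one more vehicle reaches company 2. We now let a group of smaller companies decide whether that vehicle is released.

An *affine market* has one or more companies with integer fleets, a *probe* region $0$, and a set of *ordinary* regions. Its vehicle values are

$$
\widehat M_0(k,y)=0,\qquad\widehat M_j(k,y)=a_j-w_j(2k+y-1)\quad\text{for ordinary }j,
$$

where $a_j$ is an integer and $w_j$ is a positive even integer. These values correspond to a profit of $a_j-w_jL_j$ per vehicle. Definition 1 and Lemma 1 apply unchanged.

**Lemma 3.** *Let $\varepsilon>0$ and let $D>\varepsilon+1$ be an integer. From any affine market one can construct a market $\mathcal G$ of the form (1) with two more companies, two more regions, lead $D$, positive charging costs and $\varepsilon_j=\varepsilon$ for all $j$, such that:*

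*(a) if $\mathcal G$ has an NE, then the affine market has an NE in which the probe region is used;*

*(b) if the affine market has a strict NE with exactly one vehicle in the probe region, then $\mathcal G$ has an NE.*

*For fixed $D$ and fixed rational $\varepsilon$, the construction takes polynomial time when the integers, numerators and denominators of the input and output are written in unary.*

*Proof.* **Construction.** Call the companies of the affine market *small*, and let $F$ be their total number of vehicles. Let $\Lambda\ge2$ be an integer upper bound on $F$, $\varepsilon$ and all $|a_j|$ and $w_j$. Put $H:=C\Lambda^4+\frac12$, where $C$ is a sufficiently large absolute integer constant. All $O(\cdot)$ constants below are absolute.

Each region of the affine market becomes an *inner* region of $\mathcal G$.

- For ordinary $j$, let $h_j$ be the integer nearest to $(a_j+H)/w_j$, and let $E_j:=2h_j+\varepsilon$. Set $\beta_j:=w_jE_j^2$ and $c_j:=w_jE_j-a_j$.
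- For the probe, let $h_0:=\lceil H\rceil^2$ and $\varphi^*:=\frac12[\varphi(h_0,h_0+\varepsilon)+\varphi(h_0,h_0+1+\varepsilon)]$. Set $\beta_0:=H\varphi^*$ and $c_0:=2H$.

Fix one value of $R$ and the two regions from Theorem 2, and put $\theta:=h_0^{-2}$. Add these as *outer* regions, with $(\beta_j,c_j)$ replaced by $(\kappa\beta_j,\kappa c_j+H)$, where $\kappa:=\theta/\max_j(\beta_j+c_j)$ is computed from their original parameters. This transformation preserves both parts of Theorem 2. Since $\varphi>1$, every vehicle value in an outer region lies in $(-H-\theta,-H+\theta)$.

Finally, add two *large* companies with fleets

$$
X_1:=\sum_{j\text{ inner}}h_j+R+D,\qquad X_2:=\sum_{j\text{ inner}}h_j+R.
$$

These are the two largest fleets, because $h_0>F$. The claims about size and signs are immediate.

**Estimates.** We verify four properties.

- **(E1)** $M_j(k,y)<-H-\theta$ for every inner $j$, every $k>h_j$ and every $y\ge0$.
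- **(E2)** $M_j(h_j,h_j+F)>-H+\theta$ for ordinary $j$.
- **(E3)** $M_0(h_0-1,h_0+F)$ and $M_0(h_0,h_0)$ exceed $-H+\theta$, whereas $M_0(h_0,h_0+1)<-H-\theta$.
- **(E4)** $|M_j(k,2h_j-e+y)-\widehat M_j(k,y)|<\frac14$ for $k+y\le F+1$. Here $e=0$ for ordinary $j$, and $e\in\{0,1,2\}$ for the probe.

By (2) and the inequality of arithmetic and geometric means, for $k>h$ and $z>0$,

$$
\varphi(k,z)\ge2h+1+2\sqrt{h(h+1)}\ge4h+2-1/h. \tag{13}
$$

Consider an ordinary region and drop its index. We have $h\ge H/(2\Lambda)$, so $\Lambda^3/h=O(1/C)$. If $\psi=4h\mp2+O(\Lambda^2/h)$, then expanding in powers of $1/E$ gives

$$
\frac{wE^2}{\psi}-c=a-wh\pm\frac w2+O(\Lambda^3/h). \tag{14}
$$

The number $a+H-wh$ is half an odd integer and $w/2$ is an integer, so $|a+H-wh|\le(w-1)/2$. Applying (14) to the bound (13) proves (E1). Applying it to $\varphi(h,h+F+\varepsilon)=4h-2+O(\Lambda^2/h)$ proves (E2). For (E4), we expand

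$$
M(k,2h+y)=\frac{wE^2(E+y)}{(E+k+y)(E+k+y-1)}-c=a-w(2k+y-1)+O(\Lambda^3/h).
$$

Now consider the probe, with $h=h_0$. Here $M_0+H=H(\varphi^*-\varphi)/\varphi$ and $\varphi^*=4h-2+O(\Lambda^2/h)$. Property (E1) follows from (13). The first claim of (E3) follows from $\varphi(h-1,h+F+\varepsilon)=4h-6+O(\Lambda^2/h)$.

By (3), the two numbers averaged in $\varphi^*$ differ by at least $1/h$, the second being the larger. Both are at most $5h$. Thus $M_0(h,h)$ and $M_0(h,h+1)$ lie above and below $-H$, respectively, by at least $H/(10h^2)>\theta$. This completes (E3). For the arguments in (E4) we have $\varphi=2h+O(\Lambda)$, so $M_0=O(H\Lambda/h)=O(\Lambda/H)$.

**Proof of (a).** Let $x$ be an NE of $\mathcal G$ with multipliers $\mu_i$. The next values in the outer regions give $\mu_i>-H-\theta$. By (E1), no company has more than $h_j$ vehicles in an inner region $j$. Both large companies therefore use an outer region, so $\mu_1,\mu_2<-H+\theta$.

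In an inner region $j$, let $k-1$ be the smaller holding of the two large companies. Its owner faces $y$ rivals with $k-1\le y\le h_j+F$, and its next value satisfies $M_j(k,y)<-H+\theta$. By (M3), (E2) and (E3), we conclude the following:

- both large companies have exactly $h_j$ vehicles in each ordinary region;
- both have $h_0-1$ or $h_0$ vehicles in the probe;
- both have $h_0$ vehicles in the probe if no small company uses it.

So (E4) applies to all last and next values of the small companies in the inner regions. Their next values in the probe exceed $-\frac14$, and hence they use no outer region. Affine values are integers, so (E4) shows that the small companies form an NE of the affine market.

If none of them used the probe, the large companies would be alone in the outer regions with $R+D$ and $R$ vehicles. Their allocation there would be an NE, contradicting Theorem 2(a).

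**Proof of (b).** Let the small companies play the given strict NE. Each large company puts $h_j$ vehicles in every inner region $j$, except that company 2 puts $h_0-1$ in the probe. The remaining $R+D$ and $R+1$ vehicles play the NE of Theorem 2(b) in the outer regions.

By (M3) and (E1)–(E3), the large companies' last values in the inner regions exceed $-H+\theta$, and their next values there are below $-H-\theta$. Hence they have no profitable move.

For a small company, a move between inner regions loses at least 1 in the affine market, so it also loses in $\mathcal G$ by (E4). Its last values are at least $-3\Lambda^2-\frac14>-H+\theta$, so a move to an outer region loses as well. ∎

**Theorem 3.** *For every $N\ge2$, every $\varepsilon>0$ and every integer $D>\varepsilon+1$, there is a market with $N$ companies, at most four regions, lead $D$ and $\varepsilon_j=\varepsilon$ for all $j$ that has no NE.*

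*Proof.* For $N=2$, use Theorem 2. For $N\ge3$, take an affine market with $N-2$ companies, $F$ vehicles in total, and one ordinary region with $a=4F$ and $w=2$. Any vehicle in the probe would gain by moving to that region, so no NE uses the probe. Apply Lemma 3(a). ∎

For the hardness result we reduce from Independent Set, which is NP-complete [14]. Each vertex becomes a company whose multiplier is confined to a short interval. The position of the multiplier in that interval records whether the vertex is selected.

**Lemma 4.** *Given a graph $(\{1,\dots,n\},\mathcal E)$ with $n\ge2$ and an integer $1\le K\le n$, one can construct in polynomial time an affine market, with all numbers bounded by a polynomial in $n$, such that:*

*(a) if the graph has an independent set of size $K$, there is a strict NE with exactly one vehicle in the probe region;*

*(b) if some NE uses the probe region, the graph has an independent set of size $K$.*

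*Proof.* **Construction.** The companies are $0,1,\dots,n$. Put $P_i:=6(n^2i+i^2)$. For distinct vertices $u,v,i$,

$$
P_v-P_u\ \text{ does not divide }\ P_i-P_u. \tag{15}
$$

Otherwise $n^2+u+v$ would divide $(i-u)(n^2+i+u)$, and hence also $(i-u)(i-v)$. The latter is non-zero and smaller than $n^2$ in absolute value.

We specify each ordinary region $j$ by its slope $w_j$, an integer $\tau_j\le1$, and integers $g^0_j,\dots,g^n_j$ that are congruent modulo $w_j$. There are three types.

- One *counter* region has $w_j=6$, $\tau_j=-K$ and $g^i_j=P_i+1$.
- Each edge $\{u,v\}$ has an *edge* region with $w_j=|P_v-P_u|$ and $\tau_j=1$. Among the integers congruent to $P_u-1$ modulo $w_j$, let $g^0_j$ be the smallest positive one. For $i\ge1$, let $g^i_j$ be the largest one not exceeding $P_i-1$.
- There are $nT$ identical *reserve* regions with $w_j=6$, $\tau_j=1$ and $g^i_j=P_i+3$. The integer $T$ is fixed below.

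All $P_i$ and $w_j$ are multiples of 6. In an edge region, (15) therefore gives $g^i_j=P_i-1$ for the two endpoints and $g^i_j\le P_i-7$ for every other vertex. In every ordinary region,

$$
0<g^0_j<w_j,\qquad g^i_j-w_j\le P_i-3,\qquad g^i_j+w_j\ge P_i+5\qquad(i\ge1). \tag{16}
$$

Define

$$
\pi_j:=\max_ig^i_j+2w_j,\qquad b^i_j:=\frac{\pi_j-g^i_j}{w_j}\ge2,\qquad L^*_j:=\sum_{i=0}^nb^i_j+\tau_j,\qquad a_j:=\pi_j+w_jL^*_j.
$$

Note that $b^i_j\le L_j^*\le a_j$. Let $\Gamma$ be the sum of $a_j$ over the counter and edge regions, so that $\Gamma\ge|\mathcal E|+n$. Put $T:=3\Gamma+1$. With $e_1:=|\mathcal E|-K$ and $e_i:=0$ for $i\ge2$, the fleets are

$$
F_0:=\sum_jb^0_j+1,\qquad F_i:=\sum_jb^i_j+T+e_i\quad(i\ge1).
$$

Their total is $F=\sum_jL^*_j+1$.

Company 0 has strictly the largest fleet. Indeed, for $i\ge1$, the difference $b^0_j-b^i_j$ is at least 2 in reserve regions, at least 0 in the counter, and at least $-1$ in edge regions. Hence $F_0-F_i\ge2nT-T-2|\mathcal E|>0$.

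For an allocation $x$, write $\xi^i_j:=x^i_j-b^i_j$ and $\lambda_j:=L_j-L^*_j$. Then $\sum_{i=0}^n\xi^i_j=\lambda_j+\tau_j$. The last and next values of company $i$ in an ordinary region $j$ are, respectively,

$$
g^i_j-w_j(\xi^i_j+\lambda_j-1)\qquad\text{and}\qquad g^i_j-w_j(\xi^i_j+\lambda_j+1). \tag{17}
$$

**Proof of (a).** Let $I$ be an independent set of size $K$. Start from $x=b$ and put the extra vehicle of company 0 in the probe. Each $i\in I$ removes one vehicle from the counter. In each edge region, an endpoint outside $I$ adds one vehicle.

Each company $i\ge1$ now has at least $T-K-|\mathcal E|\ge0$ unplaced vehicles, and there are $nT$ in total. Put one in each reserve region. Then $\lambda_j=0$ for all $j$.

Set $\mu_0:=0$, set $\mu_i:=P_i+2$ for $i\in I$, and set $\mu_i:=P_i-2$ for the other vertices. We check that in every ordinary region, $\mu_i$ lies strictly between the next and last values (17).

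- If $\xi^i_j=0$, this follows from (16).
- In a reserve region with $\xi^i_j=1$, the two values are $P_i-9$ and $P_i+3$.
- In an edge region with $\xi^i_j=1$, they are $P_i-1-2w_j$ and $P_i-1$, and $i\notin I$.
- In the counter with $\xi^i_j=-1$, they are $P_i+1$ and $P_i+13$, and $i\in I$.

The probe has value $0=\mu_0$, and $\mu_i>0$ for $i\ge1$. So the allocation is a strict NE.

**Proof of (b).** Take an NE that uses the probe, with multipliers $\mu_i$. The next value in the probe gives $\mu_i\ge0$ for all $i$.

*Step 1: the probe holds one vehicle, and it belongs to company 0.* Suppose that company $i$ has $Z_i\ge1$ of the $Z$ vehicles in the probe. Then $\mu_i=0$. Its next value in an ordinary region $j$ equals $g^0_j-w_j(x^i_j+L_j-b^0_j-L^*_j+1)$ and is at most 0. Since $g^0_j>0$,

$$
x^i_j+L_j\ge b^0_j+L^*_j. \tag{18}
$$

Summing over the ordinary regions gives $(F_i-Z_i)+(F-Z)\ge(F_0-1)+(F-1)$, that is,

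$$
F_i-F_0\ge Z_i+Z-2\ge0.
$$

Thus $i=0$ and $Z=1$, and equality holds in (18) for every $j$. Consequently,

$$
\xi^0_j+\lambda_j=0\ \text{ for all ordinary }j,\qquad\sum_j\lambda_j=0,\qquad\sum_j\xi^i_j=T+e_i\quad(i\ge1). \tag{19}
$$

*Step 2: $|\mu_i-P_i|\le3$ for all $i\ge1$.* Last values are non-negative, so $L_j\le a_j$ in every ordinary region. Hence $|\xi^i_j|,|\lambda_j|\le a_j$. By (19), the sum of $\lambda_j$ over the reserve regions is at most $\Gamma$. Also by (19), the sum of $\xi^i_j+\lambda_j$ over these regions is within $3\Gamma$ of $T$, so it lies strictly between $0$ and $nT$.

The loads of two reserve regions differ by at most one. Indeed, if $L_j\ge L_l+2$, some company has more vehicles in $j$ than in $l$, and it gains by moving one of them to $l$. Since $\Gamma<nT$, it follows that $\lambda_j\le1$ in every reserve region.

Some reserve region has $\xi^i_j+\lambda_j\le0$, and its next value gives $\mu_i\ge P_i-3$. Another has $\xi^i_j+\lambda_j\ge1$. There $\xi^i_j\ge0$, so company $i$ is present, and its last value gives $\mu_i\le P_i+3$.

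*Step 3: all $\lambda_j$ vanish.* For $i\ge1$, Step 2 and (16) give $\mu_i<g^i_j+w_j$. By (17), this forces $\xi^i_j+\lambda_j\ge-1$ in every ordinary region. Summing over the companies and using (19), we get

$$
(n+2)\lambda_j+\tau_j\ge-n.
$$

Since $\tau_j\le1$, the integer $\lambda_j$ is non-negative. By (19), $\lambda_j=\xi^0_j=0$ for all $j$.

*Step 4: decoding.* Let $I:=\{i\ge1:\mu_i\ge P_i+1\}$. In the counter, the numbers $\xi^i_j\ge-1$ sum to $-K$, so at least $K$ of them equal $-1$. Each such company has next value $P_i+1$ and therefore belongs to $I$.

In an edge region, the numbers $\xi^i_j$ sum to 1, so some vertex $i$ has $\xi^i_j\ge1$. Its last value gives $\mu_i\le g^i_j$. By Step 2, $i$ must be an endpoint of the edge. Then $\mu_i\le P_i-1$, so $i\notin I$. Hence $I$ is independent and $|I|\ge K$. ∎

**Theorem 4.** *Fix a rational $\varepsilon>0$ and an integer $D>\varepsilon+1$. Consider markets with rational data, lead $D$ and $\varepsilon_j=\varepsilon$ for all $j$, where the numbers of companies and regions are part of the input. Deciding whether such a market has an NE is NP-complete. It remains NP-hard when all charging costs are positive and all integers, numerators and denominators are written in unary.*

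*Proof.* Lemma 1 verifies a proposed NE in polynomial time. For hardness, apply Lemma 4 and then Lemma 3. The resulting market has an NE if and only if the graph has an independent set of size $K$. ∎

**Remark 1.** Unless P = NP, the unary form of Theorem 4 requires an unbounded number of companies. For fixed $N$, enumerate the multipliers among the polynomially many values $M_j(k,y)$ with $k+y\le S+1$. For each choice, list the holdings in each region that are compatible with the multipliers, and match the fleet sizes by dynamic programming over the regions. This decides existence in time polynomial in $S$ and the encoding length.

## IV. Numerical example

Non-existence also occurs for parameters that were not designed for it. The two-region study in [1] uses fleets of 2000 and 1000 vehicles, together with

$$
\beta=(35000,\,120000),\qquad(\varepsilon_1,\varepsilon_2)=(100,\,300),\qquad c=(10,\,10\alpha),\qquad\alpha\in[1,50].
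$$

The lead is 1000, well above the bound of 101 from Theorem 1. Take $p=457$ and $q=224$, and write $\Delta:=10(\alpha-1)$. Table I lists the four quantities in (8).

**Table I.** A cycle of improving moves in the market of [1].

| Quantity | Exact value | At $\alpha=1.021$ |
|---|---|---|
| $A(457,224)$ | $\frac{35000\cdot324}{781\cdot780}-\frac{120000\cdot1076}{2620\cdot2619}+\Delta$ | $+0.0079$ |
| $A(457,223)$ | $\frac{35000\cdot323}{780\cdot779}-\frac{120000\cdot1077}{2621\cdot2620}+\Delta$ | $-0.0050$ |
| $B(224,456)$ | $\frac{35000\cdot556}{780\cdot779}-\frac{120000\cdot1844}{2621\cdot2620}+\Delta$ | $+0.0130$ |
| $B(224,457)$ | $\frac{35000\cdot557}{781\cdot780}-\frac{120000\cdot1843}{2620\cdot2619}+\Delta$ | $-0.0187$ |

The signs are those required by (8) for every $\alpha\in[1.0203,1.0214]$. Condition (9) also holds. In region 1 we have $|z-k|\le333$ and $z\ge323$, and $333\cdot334<400\cdot323$. In region 2 we have $|z-k|\le1067$ and $z\ge1076$, and $1067\cdot1068<1200\cdot1076$.

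By Lemma 2, none of the $2001\times1001$ whole-vehicle allocations is an NE at these prices, although the divisible game has a unique one. The larger company follows its rival from one region to the other, and the rival then moves away. The gains along this cycle are tiny compared with total profits. The example, like Theorems 2–4, concerns exact equilibria only.

## V. Conclusions

We have determined when the existence theorem of [1] carries over to whole vehicles. Fix a number $N\ge2$ of companies, a lead $D$ and a lower bound $\varepsilon>0$ on the abandonment parameters. Every market with these characteristics has a pure NE if and only if $D\le\varepsilon+1$. In that range, an auction finds one in time polynomial in the number of vehicles and the size of the data. For each fixed rational $\varepsilon$ and each fixed larger lead, deciding existence for an unbounded number of companies is strongly NP-complete.

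Three questions remain open. The first is whether the running time in Theorem 1 can be made polynomial in the logarithm of the fleet sizes. The second is to classify the individual fleet vectors that guarantee an NE, since our threshold is a worst case over all fleets with a given lead. The third is to find the best approximation to equilibrium that whole vehicles can always achieve above the threshold.
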